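\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\begin{document}

\title{A Sharp Threshold for Goodness-of-Fit Testing by Universal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko and Astola test whether a time series has a given distribution $\pi$ by comparing $-\log\pi(x)$ with the length of the compressed sample. They prove consistency against all stationary ergodic alternatives when $\pi$ is a Markov chain of finite order. For finite alphabets we determine how far this method extends, in terms of the speed of the ergodic theorem under $\pi$.

Let $N_r$ be the class of ergodic sources whose word frequencies in a sample of length $t$ deviate with probability $2^{-\Omega(r(t))}$, where $r(t)\to\infty$ and $r(t)/t$ is nonincreasing. Some code makes the original test consistent for all $\pi\in N_r$ if and only if $r$ grows linearly. Applied to all prefixes of the sample, with the Lempel--Ziv code for instance, the test is consistent on $N_r$ as soon as $\sum_k r(T_k)/T_k=\infty$, where $T_0=1$ and $T_{k+1}=2^{T_k}$. If this series converges, then consistency on $N_r$ is impossible for every test that keeps a level $\alpha<1$ at all sample sizes and consults $\pi$ only on the subwords of the sample and their one-letter continuations. Thus the rate $t/\log^*t$ is sufficient for such tests, and $t/(\log^*t)^{1+\varepsilon}$ is not. The same series decides whether one code can have redundancy at most $o(r(t))$ along a subsequence on every ergodic source.
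\end{abstract}

\textbf{keywords} universal coding, goodness-of-fit testing, stationary and ergodic source, redundancy, prequential principle.

\section{Introduction}

A lossless code assigns short codewords to few sequences, so a sample that is compressed well below $-\log\pi(x)$ bits is evidence against the source $\pi$. Ryabko and Astola \cite{RA} built a general method of time series testing on this fact. Their goodness-of-fit test needs only an archiver and the probability of the observed sample. Its level is guaranteed for every $\pi$, without simulation and without knowledge of mixing rates. For the uniform null hypothesis its $p$-values have the optimal exponent \cite{Ry19}, and the same principle underlies universal inference \cite{WRB}.

The power of the test is less well understood. The alternative in \cite[Theorem 1]{RA} may be any stationary ergodic source, but the null hypothesis must have finite order. In this paper we ask how much of that restriction is necessary, and whether a better code, or a better use of the likelihoods, can remove it.

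\subsection{The main idea}

Suppose that the sample comes from $\tau\ne\pi$, and that under $\pi$ wrong frequencies have probability at most $2^{-c\,r(t)}$. Someone who knows $\tau$ can save at least about $c\,r(t)$ bits compared with $-\log\pi(x)$. A universal code saves this amount minus its redundancy. Shields \cite{Sh1} proved that the redundancy of any code exceeds any prescribed $o(t)$ infinitely often on some ergodic source. This suggests that $r$ must be linear.

However, the redundancy cannot be large at all scales. From $t$ letters a good code learns the statistics of order $\log\log t$, while the probability $\tau(x_1\ldots x_t)$ involves only orders below $t$. So the redundancy per letter is essentially at most the decrease of conditional entropy between these two orders. Along a tower of exponentials these decreases have a finite sum. A test that looks at all prefixes needs only one scale at which the evidence exceeds the redundancy.

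For the converse we take a random source $\tau_\theta$ and its average $\rho$, which is not ergodic. For each $\theta$ we build an ergodic source $\pi_\theta\ne\tau_\theta$ that gives exactly the probability $\rho(w)$ to every word $w$ that $\tau_\theta$ can produce. Judged by the observed likelihoods, the false hypothesis $\pi_\theta$ then looks like the true hypothesis $\rho$. The main work is to make $\pi_\theta$ forget its past as fast as the summability argument permits.

\subsection{Description of the problem}

The alphabet $A$ is finite and $|A|\ge2$. A \emph{test} is a sequence of functions $\Psi_t(x,\pi)\in[0,1]$, giving the probability of rejecting the hypothesis $\pi$ on the sample $x\in A^t$. It has \emph{level $\alpha$ on a class $N$} if
$$\sum_{x\in A^t}\pi(x)\Psi_t(x,\pi)\le\alpha$$
for all $t$ and all $\pi\in N$. Throughout, $0<\alpha<1$. The test is \emph{consistent on $N$} if its power $\sum_x\tau(x)\Psi_t(x,\pi)$ tends to 1 for every $\pi\in N$ and every stationary ergodic $\tau\ne\pi$.

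We call a test \emph{likelihood-based} if it depends on $\pi$ only through the numbers $\pi(wa)$, where $w$ is a possibly empty subword of $x$ and $a\in A$. Its dependence on $x$ and on these numbers is arbitrary. The test of \cite{RA} is of this kind for every code, as are its variants that compress several pieces of the sample. So is every test that sees only the data and the successive forecasts of $\pi$, as required by Dawid's prequential principle \cite{Da}. This covers calibration tests, tests of probability integral transforms, and betting against the forecasts.

\subsection{Main results}

We grade null hypotheses by the classes $N_r$ described in the abstract and defined in Section 2. There are two thresholds. The original test can be consistent on $N_r$ only for linear $r$, and then every universal code works (Theorem 1). For general likelihood-based tests of level $\alpha$, the necessary and sufficient condition is
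\begin{equation}\label{series}
\sum_{k=1}^\infty\frac{r(T_k)}{T_k}=\infty,\qquad T_0=1,\quad T_{k+1}=2^{T_k}.
\end{equation}
Under this condition it is enough to apply a standard code to the prefixes of the sample (Theorems 2 and 3). So, on the scale of the classes $N_r$, no likelihood-based method goes further than data compression. If no rate is imposed on the null, tests that see only the forecasts fail even against i.i.d.\ alternatives (Theorem 4). Condition (\ref{series}) also determines which redundancy rates are attainable along subsequences (Theorem 5).

The closest earlier results are the following. Marton and Shields \cite{MS} derived positivity of divergence rates from exponential rates of convergence, and the easy half of Theorem 1 is essentially their argument. Shields \cite{Sh2} and Xu \cite{Xu} constructed distinct ergodic sources with zero divergence rate. The absence of universal redundancy rates was proved in \cite{Sh1}, and for B-processes in \cite{SW}, by lower bounds that hold for infinitely many sample sizes. Sandroni \cite{Sa} and Shmaya \cite{Shm} showed that prequential tests can be passed by an ignorant forecaster. That forecaster is adapted to the test and need not be stationary, whereas our false hypotheses are stationary, ergodic, have nearly exponential rates, and are the same for all tests. We are not aware of an earlier appearance of (\ref{series}) in testing or in redundancy bounds.

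The restriction to likelihood-based tests is essential. D.~Ryabko and B.~Ryabko \cite{RR} gave a consistent test for every ergodic null. Its critical value is computed from the whole distribution $\pi$, including the probabilities of samples that did not occur. Theorem 3 says when such information becomes indispensable.

\subsection{Outline of the paper}

Section 2 gives definitions and two lemmas. Section 3 treats tests based on a code, Section 4 arbitrary likelihood-based tests, and Section 5 redundancy. The main construction is described in Appendix 1. The proofs are collected in Appendix 2.

\section{Definitions and Auxiliary Results}

\subsection{Sources, entropy and rates for frequencies}

Logarithms are binary, $x_1^t=x_1\ldots x_t$, and $\log^*t=\min\{k\ge1:T_k\ge t\}$. For a stationary source $\tau$, let $h_m(\tau)$ be the conditional entropy of a letter given the preceding $m$ letters. This sequence is nonincreasing, and the entropy of $x_1^t$ equals $h_0(\tau)+\dots+h_{t-1}(\tau)$. The number of occurrences of a word $u$ in $x$ is $\nu_x(u)$.

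A \emph{rate} is a positive function $r$ such that $r(t)\to\infty$ and $r(t)/t$ is nonincreasing. The class $N_r$ consists of the stationary sources $\pi$ such that, for every word $u$ and every $\varepsilon>0$, there is $c>0$ with
\begin{equation}\label{rate}
\pi\{x\in A^t:\ |\nu_x(u)/t-\pi(u)|>\varepsilon\}\le2^{-c\,r(t)}
\end{equation}
for all large $t$. Such sources are ergodic. To verify membership in $N_r$, it suffices to prove (\ref{rate}) with $\pi(u)$ replaced by any constant depending on $u$ and $\varepsilon$, because $\E\,\nu_x(u)/t\to\pi(u)$.

For $r(t)=t$ we write $N_{\exp}$. This class is contained in every $N_r$. It contains the functions of finite irreducible Markov chains, and hence all ergodic sources of finite order. It also contains the \emph{finitary codings} of i.i.d.\ sequences, that is, stationary codings in which each output letter is almost surely determined by a finite part of the input \cite{MS}. Indeed, the indicator of an output word lies between two functions of a finite input window with arbitrarily close means, and Hoeffding's inequality applies to these along arithmetic progressions.

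\subsection{Codes}

A code $\varphi$ maps words to binary words and satisfies the Kraft inequality $\sum_{x\in A^t}2^{-|\varphi(x)|}\le1$ for every $t$. Its \emph{redundancy} on a source $\tau$ is the random variable
$$\Delta_t=|\varphi(x_1^t)|+\log\tau(x_1^t).$$
We write $\Delta_t^+$ and $\Delta_t^-$ for its positive and negative parts. The code is \emph{universal} if $\Delta_t/t\to0$ almost surely for every stationary ergodic $\tau$. The first lemma is standard; part i) goes back to Barron \cite{Ba}.

\medskip
\textbf{Lemma 1.} \emph{i) For every code and source, $\E\Delta_t^-\le2$, and almost surely $\Delta_t\ge-2\log t$ for all large $t$.}

\emph{ii) If $\pi\in N_r$ and $\tau\ne\pi$ is stationary and ergodic, then there is $c>0$ such that, $\tau$-almost surely, for all large $t$,}
$$\log\frac{\tau(x_1^t)}{\pi(x_1^t)}\ge c\,r(t)-2\log t .$$

We call a code \emph{regular} if there is a constant $C$ such that, for all stationary $\tau$ and all $t\ge4$,
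\begin{equation}\label{reg}
\E|\varphi(x_1^t)|\le t\,h_m(\tau)+C\,\frac{t\log\log t}{\log t},\qquad m=\lfloor\log\log t\rfloor .
\end{equation}
The code $R$ of \cite[Appendix 1]{RA} is regular, since its mean length is at most $t\,h_m(\tau)+O(|A|^m\log t)$. The Lempel--Ziv code of 1978 is regular, since Ziv's inequality bounds its mean length by $t\,h_m(\tau)+O(t(m+\log\log t)/\log t)$; see \cite[Section 13.5.2]{CT}. In both bounds the constants depend only on $|A|$.

\medskip
\textbf{Lemma 2.} \emph{For every regular code and every stationary source,}
$$\sum_k\Delta^+_{T_k}/T_k<\infty\quad\hbox{\emph{almost surely.}}$$

The proof sums the decrease of entropy over widely separated scales, as in the entropy decrement argument of \cite{Tao}.

\section{Tests Based on a Code}

\subsection{Compressing the whole sample}

The test of \cite{RA}, which we denote by $\Psi^{\varphi}$, is the following. \emph{The hypothesis $\pi$ is rejected if}
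$$-\log\pi(x_1^t)-|\varphi(x_1^t)|>\log(1/\alpha).$$
Every rejected sample satisfies $\pi(x)<\alpha2^{-|\varphi(x)|}$, so the level is $\alpha$ for every source and every code.

\medskip
\textbf{Theorem 1.} \emph{Let $r$ be a rate.}

\emph{i) If $\inf_t r(t)/t>0$, then $\Psi^\varphi$ is consistent on $N_r$ for every universal code $\varphi$.}

\emph{ii) If $r(t)/t\to0$, then for every code $\varphi$ there are $\pi\in N_r$ and a stationary ergodic $\tau\neq\pi$ such that the power of $\Psi^\varphi$ tends to 0 along a subsequence.}

\subsection{Compressing the prefixes}

Consider the following modification, denoted by $\overline\Psi^{\varphi}$. \emph{The hypothesis $\pi$ is rejected on $x_1^t$ if, for some $s\le t$,}
\begin{equation}\label{prefix}
-\log\pi(x_1^s)-|\varphi(x_1^s)|>\log\frac{s(s+1)}{\alpha}.
\end{equation}
The test does not use the rate $r$.

\medskip
\textbf{Theorem 2.} \emph{i) For every code, $\overline\Psi^\varphi$ has level $\alpha$ on the class of all sources.}

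\emph{ii) Let $\varphi$ be regular, let the rate $r$ satisfy (\ref{series}), and let $\pi\in N_r$. Under every stationary ergodic $\tau\ne\pi$, almost surely, $\overline\Psi^\varphi$ rejects $\pi$ for all large $t$.}

\section{Tests Based on the Observed Likelihoods}

The next theorem shows that (\ref{series}) cannot be weakened by any choice of the code or of the statistic. One family of pairs of sources defeats all likelihood-based tests at all sample sizes.

\medskip
\textbf{Theorem 3.} \emph{Let $r$ be a rate for which the series in (\ref{series}) converges. There are a random parameter $\theta$ and sources $\pi_\theta\in N_r$, $\tau_\theta\in N_{\exp}$, with $\pi_\theta\ne\tau_\theta$, that have the following property. If a likelihood-based test $\Psi$ has level $\alpha$ on the ergodic Markov sources of finite order, then for every $t$}
$$\E_\theta\sum_{x\in A^t}\tau_\theta(x)\Psi_t(x,\pi_\theta)\le\alpha .$$

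\textbf{Corollary.} \emph{For every rate $r$ and every $\alpha\in(0,1)$, the following are equivalent:}
\begin{enumerate}
\item[a)] \emph{condition (\ref{series}) holds;}
\item[b)] \emph{the test $\overline\Psi^\varphi$ is consistent on $N_r$ for every regular code;}
\item[c)] \emph{some likelihood-based test has level $\alpha$ on $N_r$ and is consistent on $N_r$.}
\end{enumerate}

For $r(t)=t/(\log^*t)^a$ with $a\ge0$, the terms of the series are $k^{-a}$. Hence the original test can be consistent on $N_r$ only when $a=0$, the prefix test is consistent when $a\le1$, and every likelihood-based test of level $\alpha$ fails when $a>1$.

The alternatives in Theorem 3 have infinite memory. If the null may be any ergodic source and the test sees only the forecasts, coin tossing already gives a counterexample. Let $\beta_\theta$ be the binary i.i.d.\ source with $\beta_\theta(1)=\theta$. The forecasts of the measure $L_0=\int_0^1\beta_\theta\,d\theta$ are Laplace's rule of succession.

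\medskip
\textbf{Theorem 4.} \emph{Let $A=\{0,1\}$ and $0<\delta<1$.}

\emph{i) For every $\theta\in(0,1)$ there is a stationary ergodic source $\pi\ne\beta_\theta$ whose forecasts coincide with Laplace's rule at all times, with $\beta_\theta$-probability at least $1-\delta$.}

\emph{ii) Suppose that a test depends on $\pi$ only through the numbers $\pi(x_1^sa)$, $0\le s\le t$, $a\in A$, and has level $\alpha$ on the ergodic Markov sources of finite order. Then, for some stationary ergodic null and some i.i.d.\ alternative, the lower limit of its power is at most $\alpha+\delta$.}

\section{The Redundancy of Universal Codes}

By \cite{Sh1}, no sublinear bound on the mean redundancy holds for all ergodic sources and all large $t$. The same tools that give Theorems 2 and 3 determine which sublinear bounds can be met infinitely often.

\medskip
\textbf{Theorem 5.} \emph{Let $r$ be a rate.}

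\emph{i) If (\ref{series}) holds, then for every regular code and every stationary source, $\liminf_t\Delta_t^+/r(t)=0$ almost surely.}

\emph{ii) If (\ref{series}) fails, then for every code there is a source in $N_{\exp}$ on which $\Delta_t/r(t)\to\infty$ almost surely.}

\section{Conclusion}

The finite-order assumption in the goodness-of-fit theorem of \cite{RA} can be replaced by exponential convergence of frequencies. After passing to prefixes, it can be replaced by the weaker condition (\ref{series}). Beyond that point, a test with a guaranteed level must obtain information about the null hypothesis that the observed likelihoods do not contain.

These are asymptotic statements about one test serving a whole class $N_r$. They do not say that every individual null outside such a class is hard, and they give no bound on the sample size needed to reject. We have also not treated composite null hypotheses, for which $-\log\pi(x)$ is replaced by a lower bound over a family of sources.

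\section{Appendix 1. Sources with a Random Table}

Theorems 3 and 5 ii) rest on the following statement.

\medskip
\textbf{Proposition.} \emph{Let $r$ be a rate for which (\ref{series}) fails. There are a rate $r^*$ with $r^*(t)/r(t)\to\infty$ and $r^*(t)/\log t\to\infty$, a random parameter $\theta$, and sources $\tau_\theta\in N_{\exp}$, $\pi_\theta\in N_{r^*}$, such that, with $\rho=\E_\theta\tau_\theta$:}
\begin{enumerate}
\item[a)] \emph{$\pi_\theta\ne\tau_\theta$;}
\item[b)] \emph{$\pi_\theta(wa)=\rho(wa)$ whenever $\tau_\theta(w)>0$ and $a\in A$;}
\item[c)] \emph{for every $t$, some ergodic Markov source $\rho_t$ of finite order agrees with $\rho$ on all words of length at most $t+1$.}
\end{enumerate}

We describe the construction for the alphabet $\{0,1\}^2$. Other alphabets are treated in the proof of the Proposition.

\medskip
\emph{Parameters.} The sequence $g_k=r(T_k)/T_k+k^{-2}$, $k\ge1$, is decreasing and summable. Choose $k_1<k_2<\dots$ with $\sum_k\min(g_k,g_{k_i})\le2^{-i-1}$. Let $Q_k=2^{-d_k}$ be the largest power of two not exceeding $\sum_i\min(g_k,g_{k_i})$. Then $Q_k$ is nonincreasing, $\sum_kQ_k\le1/2$, and $Q_k/g_k\to\infty$. In particular $\inf_kk^2Q_k>0$.

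Let $\ell_1$ be a power of two, and put
$$\ell_{k+1}=2^{\ell_k/2},\qquad b_k=3\ell_k,\qquad p_k=e^{-Q_kb_k/100},\qquad\delta_j=\sup_{k\ge j}\sqrt{p_k}.$$
If $\ell_1$ is large enough, then $\delta_1<1/7$, $\delta_j\to0$, and for all $k$
\begin{equation}\label{par}
\ell_k\ge4T_k,\qquad\ell_k\ge2d_k,\qquad18\,\ell_k2^{-\ell_k/2}+e^{-Q_k\ell_k/24}\le p_k .
\end{equation}
For $n\ge b_1$ let $K(n)=\max\{k:b_k\le n\}$, and for smaller $n$ let $K(n)=1$. Define
$$r^*(n)=n\,Q_{K(n)}.$$
For large $n$ we have $T_{K(n)}\le n$, and hence $g_{K(n)}\ge r(n)/n+K(n)^{-2}$. So $r^*$ has the growth required in the Proposition.

\medskip
\emph{Contexts.} Let $(Y_t)_{t\in\mathbb Z}$ and $(\xi_t)_{t\in\mathbb Z}$ be independent fair bits. Place intervals of lengths $Q_1,Q_2,\dots$ consecutively in $[0,1/2]$, starting at 0. The $k$th interval is dyadic and has a binary label of length $d_k$.

We say that time $t$ has \emph{level $k$} if $Y_tY_{t-1}\ldots Y_{t-d_k+1}$ is this label. In that case its \emph{context} is the word $c_t=Y_{t-\ell_k+1}\ldots Y_t$. If $t$ has no level, then $c_t$ is empty. This happens, in particular, when $Y_t=1$. Almost surely $c_t$ is determined by finitely many letters of $Y$, since the intervals accumulate at a single point.

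\medskip
\emph{The alternatives.} A \emph{table} $\theta$ assigns a bit to every binary word, and assigns 0 to the empty word. In a random table the other entries are independent fair bits. Let $\tau_\theta$ be the law of the process
$$(Y_t,\ \theta(c_t)).$$
This is a finitary coding of $Y$, so $\tau_\theta\in N_{\exp}$.

\medskip
\emph{A process that forgets.} The source $\pi_\theta$ will follow the table $\theta$ with errors $e_t\in\{0,1\}$. It repeats its earlier decision about a context as long as that decision lies in a window of remembered times. An error cuts the window down to at most the length of its context.

Formally, a \emph{state} at time $t$ is $S_t=(W_t;\,e_s,\ t-W_t<s\le t)$, where $W_t\ge0$ is finite. The interval $(t-W_t,t]$ is its \emph{window}. The next state is given by
\begin{equation}\label{rule}
e_{t+1}=\begin{cases}
0,&c_{t+1}\hbox{ is empty},\\
e_s,&\hbox{otherwise, if $s$ is the last time in the window with }c_s=c_{t+1},\\
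\xi_{t+1},&\hbox{otherwise, if there is no such time,}
\end{cases}
\end{equation}
\begin{equation}\label{win}
W_{t+1}=\begin{cases}W_t+1,&e_{t+1}=0,\\ \min(W_t+1,|c_{t+1}|),&e_{t+1}=1.\end{cases}
\end{equation}
The left end of the window never moves to the left.

An interval $(t,t+b_k]$ is called a \emph{$k$-block}. It is \emph{successful} if both of the following hold.
\begin{enumerate}
\item[(S1)] For every $s\in(t+\ell_k,t+3\ell_k]$, the $Y$-word of length $\ell_k$ ending at $s$ differs from those ending at all times $s'\in(t-2b_{k+1},s)$.
\item[(S2)] Some $s\in(t+2\ell_k,t+3\ell_k]$ has level $k$ and $\xi_s=1$.
\end{enumerate}
Success depends only on $Y$ and $\xi$.

\medskip
\textbf{Claim 1.} \emph{Given the past at time $t$, the $k$-block starting at $t$ fails with probability at most $p_k$. If it succeeds and $W_t\le2b_{k+1}$, then $W_{t+b_k}\le b_k$. A successful 1-block takes all states with $W_t\le2b_2$ to one and the same state.}

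\medskip
\emph{The null hypotheses.} To obtain a stationary version of this process, take a random table $\eta$ independent of $Y$, and put $\bar e_t=\eta(c_t)$. When $\bar e_s=1$, call $[s-|c_s|,s]$ an \emph{error span}. Let $\bar W_t$ be the largest $m$ such that $(t-m,t]$ contains no complete error span, and let $\bar S_t=(\bar W_t;\,\bar e_s,\ t-\bar W_t<s\le t)$.

\medskip
\textbf{Claim 2.} \emph{For $m\ge b_1$ we have $\PP(\bar W_0\ge m)\le e^{-r^*(m)/200}$. The conditional law of $(Y_{t+1},\bar S_{t+1})$ given $(Y_{\le t},\bar S_t)$ is the one prescribed by (\ref{rule}) and (\ref{win}).}

\medskip
Thus the law of $(Y_{\le t},\bar S_t)$ is invariant for the Markov transition (\ref{rule}), (\ref{win}). Let $(Y_t,\xi_t,S_t)_{t\in\mathbb Z}$ be the stationary process with this transition and this invariant law. In it, $(Y_{t+1},\xi_{t+1})$ is independent of the past. We define $\pi_\theta$ as the law of
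$$X_t=(Y_t,\ \theta(c_t)\oplus e_t),$$
where $\oplus$ is addition modulo 2.

\medskip
\textbf{Claim 3.} \emph{If $\tau_\theta(w)>0$, then $\pi_\theta(awa')=\rho(awa')$ for all letters $a,a'$. The word $w$ may be empty.}

\medskip
The next claim shows that long windows are rare.

\medskip
\textbf{Claim 4.} \emph{Let finitely many states at time 0, chosen from the past, evolve with the same $Y$ and $\xi$. Let $W_t$ be the largest of their window lengths. Let $j\ge1$ and $n\ge\max(b_j,W_0)$. Given the past at time 0, the following holds with probability at least $1-e^{-\delta_jr^*(n)/200}$: all but at most $W_0+6\delta_jn$ of the times $1,\dots,n$ lie in successful $j$-blocks that start with $W\le2b_{j+1}$.}

\medskip
\textbf{Claim 5.} \emph{For every table $\theta$, we have $\pi_\theta\in N_{r^*}$.}

\section{Appendix 2. Proofs}

\textit{Proof} of Lemma 1. The Kraft inequality gives $\tau(\Delta_t<-a)\le2^{-a}$. Integration over $a$ and the Borel--Cantelli lemma prove i).

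For ii), take a word $u$ with $|\tau(u)-\pi(u)|=2\varepsilon>0$, and let $B_t$ be the set in (\ref{rate}). By the ergodic theorem, $\tau$-almost surely $x_1^t\in B_t$ for all large $t$. Moreover,
$$\tau\{x\in B_t:\ \tau(x)<t^{-2}2^{c\,r(t)}\pi(x)\}\le t^{-2}2^{c\,r(t)}\pi(B_t)\le t^{-2}$$
for large $t$. The Borel--Cantelli lemma finishes the proof.

\medskip
\textit{Proof} of Lemma 2. The entropy of $x_1^t$ is at least $t\,h_t(\tau)$. For $t=T_k$, $k\ge2$, we have $\log t=T_{k-1}$ and $\log\log t=T_{k-2}$. By (\ref{reg}) and Lemma 1 i),
$$\frac{\E\Delta^+_{T_k}}{T_k}\le h_{T_{k-2}}(\tau)-h_{T_k}(\tau)+C\,\frac{T_{k-2}}{T_{k-1}}+\frac2{T_k}.$$
The entropy differences sum to at most $2\log|A|$, and the other terms are summable. So the series in the lemma has finite expectation.

\medskip
\textit{Proof} of Theorem 1. The statistic of the test equals
\begin{equation}\label{stat}
\log\frac{\tau(x_1^t)}{\pi(x_1^t)}-\Delta_t .
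\end{equation}
In case i) it tends to infinity almost surely, by Lemma 1 ii) and universality.

For ii) we use only two letters of $A$. Replacing $r(t)$ by $\max_{s\le t}r(s)$, which is again a sublinear rate, we may assume that $r$ is nondecreasing. Choose powers of two $m_1<m_2<\dots$ such that, with $q_j=2^{-j}m_j$,
$$m_j\ge4^j,\qquad r(m_j)\le q_j/4,\qquad\sum_j2^{-q_j/2}<1 .$$

The alternative is a Toeplitz process. Let $\omega$ be a Haar-distributed 2-adic integer. Position $t$ has type $j$ if $\omega+t\equiv2^{j-1}\pmod{2^j}$. At such a position put $x_t=f(j,(\omega+t)\bmod m_j)$, where $f$ is an array of bits. For fixed $f$ this defines a stationary ergodic source $\tau_f$, since it is a factor of the odometer.

Among $m_j$ consecutive positions, $2q_j$ have type at least $j$, and they use distinct entries of $f$. If the entries are independent fair bits, it follows that $\E_f\tau_f(x)\le2^{-2q_j}$ for every $x$ of length $m_j$. At most $2^{1.9q_j}$ such words have $|\varphi(x)|\le1.9q_j$. Since $\sum_j2^{-0.1q_j}<\infty$, we can fix $f$ so that $\tau=\tau_f$ satisfies
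\begin{equation}\label{long}
\tau\{|\varphi(x_1^{m_j})|\le1.9q_j\}\to0 .
\end{equation}
Let $B_j$ be the set of words of length $m_j$ with positive $\tau$-probability. The residue of $\omega$ modulo $m_j$ determines all letters except those at the $q_j$ positions of type greater than $j$. Hence $|B_j|\le m_j2^{q_j}$.

Let $\pi$ be the stationary concatenation of independent blocks of the following kind. With probability $2^{-q_j/2}$ a block is a uniform element of $B_j$, and with the remaining probability it is one fair bit. The block length $L$ satisfies $\E[L2^{r(L)}]<\infty$. For large $j$ and all $x\in B_j$,
$$\pi(x)\ge\frac{2^{-q_j/2}}{|B_j|\,\E L}\ge2^{-1.9q_j}.$$
By (\ref{long}), the power tends to 0 along $m_j$. Also $\pi\ne\tau$, because $\pi$ charges every binary word and $\tau$ does not.

It remains to show that $\pi\in N_r$. Fix a word $u$ and $0<\varepsilon<1/4$, and choose $M$ with $\E[L2^{r(L)};L>M]\le\varepsilon/2$. If $L>\varepsilon t$, then $r(L)\ge\varepsilon r(t)$. So the probability that a block longer than $\varepsilon t$ meets $[1,t]$ is at most
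$$\E[t+L;\,L>\varepsilon t]=O(2^{-\varepsilon r(t)}).$$
Put $\lambda=r(t)/t$ and $L'=L\,\mathbf 1\{M<L\le t\}$. Then $\lambda L'\le r(L)$, whence
$$\E\,2^{\lambda L'}\le1+\lambda\ln2\cdot\E[L2^{r(L)};L>M]\le2^{\lambda\varepsilon/2}.$$
Therefore the sum of $L'$ over the first $t$ blocks that start after time 0 exceeds $\varepsilon t$ with probability at most $2^{-\varepsilon r(t)/2}$.

Outside these two events, delete from $x_1^t$ the initial partial block and the blocks longer than $M$. This removes at most $2\varepsilon t$ letters and leaves a prefix of the concatenation of the short blocks. That concatenation is a function of a finite irreducible Markov chain. The frequency of $u$ in its first $t$ letters is thus within $\varepsilon$ of a constant, except with exponentially small probability. It differs from $\nu_x(u)/t$ by $O(|u|\varepsilon)$. Since $\varepsilon$ is arbitrary, $\pi\in N_r$.

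\medskip
\textit{Proof} of Theorem 2. Under $\pi$, inequality (\ref{prefix}) has probability at most $\alpha/(s(s+1))$. Summing over $s$ gives i).

For ii), take a sequence for which the conclusions of Lemma 1 ii) and Lemma 2 hold, and suppose that (\ref{prefix}) never occurs. By (\ref{stat}), for all large $k$,
$$c\,r(T_k)\le\Delta^+_{T_k}+4\log T_k+\log(2/\alpha).$$
Dividing by $T_k$ and summing contradicts (\ref{series}). So (\ref{prefix}) holds for some $s$, and $\pi$ is rejected at all $t\ge s$.

\medskip
\textit{Proof} of Claim 1. In (S1) the word ending at $s$ consists of letters drawn after time $t$. Revealing them in order shows that it equals the word ending at a given $s'<s$ with conditional probability $2^{-\ell_k}$, whether or not the two overlap. There are at most $2\ell_k\cdot9\ell_{k+1}$ pairs $(s,s')$. So (S1) fails with probability at most $18\,\ell_k2^{-\ell_k/2}$.

For (S2), take $\lfloor\ell_k/(2d_k)\rfloor\ge\ell_k/(4d_k)$ disjoint pieces of length $2d_k$ in the last third of the block. Let $Z$ count the times $s$ in the second half of a piece that have level $k$ and $\xi_s=1$. Then $\E Z=d_kQ_k/2$. Given that $s$ is counted, $s+i$ is counted with probability at most $2^{-i}$ for $1\le i<d_k$. Hence $\E Z^2\le3\E Z$, and
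$$\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge d_kQ_k/6 .$$
The pieces are independent of each other and of the past. So (S2) fails with probability at most $e^{-Q_k\ell_k/24}$, and (\ref{par}) gives the first assertion.

Suppose that the block succeeds and $W_t\le2b_{k+1}$. Let $s$ be as in (S2). By (S1), the context $c_s$ does not occur in the preceding window. Thus $e_s=\xi_s=1$ and $W_s\le\ell_k$, so $W_{t+b_k}\le2\ell_k\le b_k$.

Now let $k=1$. Every nonempty context has length at least $\ell_1$. So by (S1), every nonempty context at a time in $(t+\ell_1,t+3\ell_1]$ is absent from the preceding window. The bits $e$ on this interval therefore do not depend on the initial state. By (\ref{win}), $W_{t+i}\ge\min(i,\ell_1)$, so $W_s=\ell_1$. The window at time $s$ lies inside $(t+\ell_1,t+3\ell_1]$. Hence the states coincide from time $s$ on.

\medskip
\textit{Proof} of Claim 2. Let $k=K(m)$, so that $b_k\le m<b_{k+1}$. We may generate $\bar e_1,\dots,\bar e_m$ by using $\xi_s$ at the first occurrence in $[1,m]$ of each nonempty context, and copying this bit at later occurrences. If one of the first $\lfloor m/b_k\rfloor$ consecutive $k$-blocks in $(0,m]$ succeeds, then $(0,m]$ contains an error span. By Claim 1,
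$$\PP(\bar W_m\ge m)\le p_k^{\lfloor m/b_k\rfloor}\le e^{-Q_km/200}.$$
Stationarity gives the first assertion. In particular $\bar W_t$ is almost surely finite.

The process $\bar W$ satisfies (\ref{win}) by its definition, and $Y_{t+1}$ is independent of $(Y_{\le t},\bar S_t)$. The event $\bar W_t=m$ says that $[t-m,t]$ contains an error span and $(t-m,t]$ does not. Any such span ends inside $(t-m,t]$. So, given $Y$, the event that $\bar S_t$ takes a specified value depends only on the entries $\eta(c_s)$ for $s$ in the specified window. Conditionally on this event, all other entries at nonempty words are still fair bits. Hence $\bar e_{t+1}=\eta(c_{t+1})$ has the conditional law given by (\ref{rule}).

\medskip
\textit{Proof} of Claim 3. For fixed $\theta$, the table $\theta\oplus\eta$ is a random table. So $\bar X_t=(Y_t,\theta(c_t)\oplus\bar e_t)$ has law $\rho$.

Let $n=|w|$, and suppose that $X_0\ldots X_n=aw$. If the context at a time $s\in[1,n]$ is nonempty and lies within $[1,n]$, then it can be read from $w$. Since $\tau_\theta(w)>0$, the second coordinate of $w_s$ equals $\theta(c_s)$, so $e_s=0$. Thus $e_s=1$ implies $|c_s|\ge s+1$. Starting from $W_0\ge1$, (\ref{win}) now gives $W_s\ge s+1$ for $0\le s\le n$.

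Consequently, $X_0\ldots X_n=aw$ holds exactly when $W_n\ge n+1$ and the bits stored in $S_n$, together with $Y_{\le n}$, produce $aw$. The same description applies to $\bar X$ in terms of $(Y_{\le n},\bar S_n)$. These two pairs have the same law. By Claim 2, the next letter has the same conditional law in both processes. This proves the claim.

\medskip
\textit{Proof} of Claim 4. We cut time into blocks adaptively. At the current time $t$, take the least $k\ge j$ with $W_t\le2b_{k+1}$, and use the $k$-block starting at $t$. Stop on reaching or passing time $n$. If $k>j$, then $2b_k<W_t\le W_0+t\le2n$. So all blocks used have $k\le K(n)$, and their total length is at most $2n$.

Let $F$ be the total length of the failed blocks, and put $\lambda=Q_{K(n)}/200$. For every block used, $e^{\lambda b_k}\le p_k^{-1/2}$. By Claim 1, conditionally on the past at the start of the block,
$$\E\exp(\lambda b_k\mathbf 1\{\hbox{failure}\})\le1+p_k\lambda b_ke^{\lambda b_k}\le\exp(\lambda\delta_jb_k).$$
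Multiplying these bounds along the at most $n$ blocks gives $\E e^{\lambda F}\le e^{2\lambda\delta_jn}$. Hence
$$\PP(F>3\delta_jn)\le e^{-\lambda\delta_jn}=e^{-\delta_jr^*(n)/200}.$$

Consider $V=\max(W,b_j)$. A failed block increases $V$ by at most its length. By Claim 1, a successful $j$-block does not increase $V$. A successful $k$-block with $k>j$ takes $V$ from above $2b_k$ to at most $b_k$, so it decreases $V$ by at least its length. The blocks of this last kind therefore have total length at most $W_0+F$. So at most $W_0+2F$ of the times $1,\dots,n$ lie outside the successful $j$-blocks.

\medskip
\textit{Proof} of Claim 5. Fix a word $u$ and $\varepsilon>0$. Choose $j$ with $7\delta_j<\varepsilon$, and put $M=3b_{j+1}$. Throughout a $j$-block that starts with $W\le2b_{j+1}$, we have $W\le M$. Since $r^*(n)/n$ is nonincreasing, Claim 2 gives $\PP(W_0>\delta_jn)\le e^{-\delta_jr^*(n)/200}$ for large $n$. By Claim 4,
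\begin{equation}\label{occ}
\PP\bigl(\#\{1\le t\le n:\ W_t>M\}>\varepsilon n\bigr)\le2e^{-\delta_jr^*(n)/200}.
\end{equation}

There are finitely many states with $W\le M$. Let $G_t$ be the event that all of them, placed at time $t-D$ and driven by the same $Y$ and $\xi$, lead to the same state at time $t$. Apply Claim 4 to these states with $j=1$ and $n=\lfloor D/2\rfloor$. For large $D$ we have $M+6\delta_1n<n$. So, with probability tending to 1, some successful 1-block starts with all windows at most $2b_2$ and ends by time $t$. Claim 1 then shows that $\PP(G_t)\to1$ as $D\to\infty$. Fix $D$ with $\PP(G_t)>1-\varepsilon$.

Let $e'_t$ be the bit obtained at time $t$ by starting from the empty window at time $t-D$. Put $X'_t=(Y_t,\theta(c_t)\oplus e'_t)$. If $G_t$ holds and $W_{t-D}\le M$, then $X_t=X'_t$.

The pair $(X'_t,\mathbf 1_{G_t})$ is a function of $Y_s,\xi_s,c_s$ for $t-D-M<s\le t$. It is therefore a finitary coding of $(Y,\xi)$. So, except with exponentially small probability, $G_t$ fails for at most $2\varepsilon n$ times $t\in[1,n]$, and the frequency of $u$ in $X'_1\ldots X'_n$ is within $\varepsilon$ of a constant.

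Combine this with (\ref{occ}), shifted by $D$. Outside an event of probability at most $2^{-c\,r^*(n)}$, for some $c>0$ and all large $n$, the words $X_1^n$ and $X'_1\ldots X'_n$ differ in at most $3\varepsilon n$ places, and the frequency of $u$ in $X_1^n$ is within $(3|u|+1)\varepsilon$ of that constant. Hence $\pi_\theta\in N_{r^*}$.

\medskip
\textit{Proof} of the Proposition. First let $A=\{0,1\}^2$. Claim 5 gives $\pi_\theta\in N_{r^*}$, and summing over the first letter in Claim 3 gives b). We have $\PP(e_t=1)>0$, since otherwise the stationary process $W_t$ would increase at every step. Under $\tau_\theta$ the second coordinate always equals $\theta(c_t)$. This gives a).

For c), let $\rho_t$ be the stationary Markov source of order $t$ with the same law of $t+1$ consecutive letters as $\rho$. Every word of positive $\rho$-probability can be continued by the letter $(1,0)$, because $Y_s=1$ makes $c_s$ empty. So every state of this chain leads to $(1,0)^t$, and $\rho_t$ is ergodic.

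For a general alphabet, choose two of its letters and call them 0 and 1. Replace each letter $(y,z)$ by the block $110y0z0$, and choose the phase uniformly among the seven possibilities. The word $11$ occurs only at the beginning of a block, so any eight consecutive symbols determine the phase. This transformation of sources is affine and injective, and it preserves ergodicity and finite order. It also preserves $N_{r^*}$ and $N_{\exp}$. Indeed, frequencies in $n$ encoded symbols are, up to $O(1/n)$, linear combinations of frequencies in $n/7+O(1)$ original letters, and $r^*(m)\ge r^*(n)/8$ for $n/8\le m\le n$. So only b) needs to be checked.

Let $w$ have positive probability under the encoded $\tau_\theta$, and let $a\in\{0,1\}$; for other letters both sides of b) vanish. The probability of $wa$ is an average, over phases, of sums of probabilities of the original words that cover it. If $|w|\le7$, these words have at most two letters, and Claim 3 with an empty middle word applies. If $|w|\ge8$, the phase is unique. All letters of a covering word except the first and the last are then read from $w$, and they form a word of positive $\tau_\theta$-probability. Claim 3 applies again.

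\medskip
\textit{Proof} of Theorem 3. Take the sources of the Proposition, and note that $N_{r^*}\subset N_r$. If $x\in A^t$ and $\tau_\theta(x)>0$, then every subword of $x$ has positive $\tau_\theta$-probability. By b) and c), a likelihood-based test satisfies $\Psi_t(x,\pi_\theta)=\Psi_t(x,\rho_t)$. Therefore
$$\E_\theta\sum_x\tau_\theta(x)\Psi_t(x,\pi_\theta)=\sum_x\rho(x)\Psi_t(x,\rho_t)=\sum_x\rho_t(x)\Psi_t(x,\rho_t)\le\alpha .$$

\medskip
\textit{Proof} of the Corollary. Theorem 2 shows that a) implies b). Regular codes exist, and $\overline\Psi^\varphi$ is likelihood-based and has level $\alpha$, so b) implies c). Suppose that c) holds and a) fails. The class $N_r$ contains all ergodic Markov sources of finite order, so Theorem 3 applies. By consistency and dominated convergence, the average power in that theorem tends to 1. This contradicts $\alpha<1$.

\medskip
\textit{Proof} of Theorem 4. By Egorov's theorem there are $\varepsilon_n\to0$ such that, with $\beta_\theta$-probability at least $1-\delta$, for every $n$ the frequency of ones in $x_1^n$ is within $\varepsilon_n$ of $\theta$. Let $U$ be the set of finite words all of whose nonempty prefixes satisfy this condition. It is closed under taking prefixes.

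As in the string matching automaton of Aho and Corasick \cite{AC}, let $s_t$ be the longest suffix of $\ldots x_{t-1}x_t$ that belongs to $U$. Under the two-sided version of $L_0$, the frequency of ones in the past converges almost surely to a limit different from $\theta$. So $s_t$ is almost surely finite. Since $U$ is prefix-closed, $s_{t+1}$ is the longest suffix of $s_tx_{t+1}$ in $U$.

Consider the countable Markov chain that, in state $s$, emits $a$ with probability $L_0(x_{t+1}=a\mid s_t=s)$ and then updates its state by this rule. The $L_0$-law of $s_t$ is invariant for this chain. Let $\pi$ be the law of its stationary output. In both processes, a word $w\in U$ is a suffix of the output exactly when it is a suffix of the state. Hence $\pi(wa)=L_0(wa)$ for all $w\in U$ and $a\in A$.

Both letters have positive probability in every state. Since $\theta>0$, sufficiently many zeros lead from any state to the longest all-zero word in $U$. So the stationary chain is irreducible, and $\pi$ is ergodic. Finally,
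$$\pi(U\cap A^n)=L_0(U\cap A^n)\to0,\qquad\beta_\theta(U\cap A^n)\ge1-\delta .$$
Thus $\pi\ne\beta_\theta$, and i) is proved.

For ii), let $\mu_t$ be the Markov approximation of $L_0$ of order $t$. It is ergodic, since all its transitions are positive. By i), the power against $\beta_\theta$ for the null just constructed is at most $\delta+P_t(\theta)$, where $P_t(\theta)=\sum_x\beta_\theta(x)\Psi_t(x,\mu_t)$. The level condition gives $\int_0^1P_t(\theta)\,d\theta\le\alpha$. By Fatou's lemma, $\liminf_tP_t(\theta)\le\alpha$ for some $\theta\in(0,1)$.

\medskip
\textit{Proof} of Theorem 5. If $\liminf_t\Delta_t^+/r(t)>0$ and (\ref{series}) holds, then the series in Lemma 2 diverges. This has probability zero, which proves i).

For ii), take the sources of the Proposition. By Lemma 1 i), $\rho$-almost surely
$$|\varphi(x_1^t)|\ge-\log\rho(x_1^t)-2\log t$$
for all large $t$. Since $\rho=\E_\theta\tau_\theta$, the same holds $\tau_\theta$-almost surely for almost every $\theta$. Fix such a $\theta$. By b), $\rho(x_1^t)=\pi_\theta(x_1^t)$ holds $\tau_\theta$-almost surely. Lemma 1 ii), with the rate $r^*$, now shows that the redundancy on $\tau_\theta$ satisfies
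$$\Delta_t\ge c\,r^*(t)-4\log t$$
for all large $t$, almost surely. The right side divided by $r(t)$ tends to infinity.

\end{document}
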